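# Normalization in Random Attention Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when tokens collapse in deep Pre-LN, Peri-LN and Mix-LN transformers at random initialization. The network is discrete and of fixed width, with independent Gaussian layers, multi-head attention, an optional causal mask and feed-forward blocks. One explicit exponent $\lambda$ decides the outcome. If $\lambda<0$, the token directions collapse almost surely from every input, and their variance at depth $t$ is $t^{2\lambda+o(1)}$. If $\lambda\ge0$, they almost surely do not collapse. For encoders, the depth needed for collapse is bounded independently of the context length. For decoders, we compute a second exponent that governs gradients. The results allow depth-dependent residual multipliers, and show that no admissible choice of them spares a decoder both collapse and exploding gradients.

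## 1 Introduction

The tokens of a transformer can be viewed as interacting particles, with depth in the role of time (Sander et al., 2022; Geshkovski et al., 2025). Most of this theory concerns Post-LN, which returns each token to the sphere after every update. Large language models mostly use Pre-LN (Xiong et al., 2020). In that scheme, in Peri-LN (Kim et al., 2025), and in the deep layers of Mix-LN (Li et al., 2024), the residual stream is free to grow.

Karagodin, Ge, Polyanskiy and Rigollet (2025) interpreted this growth as speed regulation. In a continuous-time, attention-only model with tied weights and $V=I_d$, they showed that near a cluster the magnitudes grow linearly and the variance of the directions decays like $t^{-2}$. They left open the case of random weights, where magnitudes are observed to grow like $\sqrt t$. They also left open the effect of feed-forward blocks and the propagation of gradients. This paper addresses the three together:

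*Do the tokens of a randomly initialized Pre-LN transformer collapse, how fast, and what happens to its gradients?*

**Related Work.** Rigorous clustering results for random layers have concentrated on Post-LN with vanishing residual steps. Fedorov et al. (2026) and Koubbi et al. (2026) derive diffusion limits on the sphere for random attention. Agazzi et al. (2026) prove synchronization by feed-forward noise that is not odd and is sufficiently contracting. The closest work is Scardala et al. (2026), who combine both noises. They show that an explicit Lyapunov exponent decides local clustering, obtain global clustering under a stronger condition, and compute gradient exponents at synchronized states.

At infinite width, signal propagation calculations give recursions for token similarity and gradient size (Noci et al., 2022; Cowsik et al., 2024; Giorlandino and Goldt, 2025). Cowsik et al. already distinguish an angle exponent from a gradient exponent. For Pre-LN, Doshi et al. (2021) and Alekseev (2026) obtain power laws for averaged Jacobians, and our exponents agree with theirs in the corresponding wide limits. Sun et al. (2025) attribute the weak influence of deep layers, the *curse of depth*, to the growth of the residual stream.

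Our proofs adapt classical ideas. These are the correction of a logarithmic norm by an angular function (Khasminskii, 1967), the comparison of nearby particles with a linearized flow (Baxendale and Stroock, 1988), and the reduction of a triangular system to its diagonal (Furstenberg and Kifer, 1983).

**Our contributions.** We prove a necessary and sufficient condition for collapse, including the critical case, and find the exact rate (Theorem 3.1). The result is global. It needs no limit in width or step size and no restriction on temperature or number of tokens. To our knowledge it is the first result of this kind for Pre-LN or Peri-LN. For encoders, collapse is uniform in the context length (Theorem 3.2). We then obtain exact laws for the motion of tokens and for gradients (Theorems 4.1 and 4.2). These give a trade-off that residual scaling cannot remove (Corollary 2).

## 2 Random Attention Dynamics

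The tokens are the columns $x_1,\dots,x_n$ of $X\in\mathbb R^{d\times n}$. We write $r_j=\|x_j\|$, $\theta_j=\mathsf{Norm}(x_j)=x_j/r_j$, $\Theta=[\theta_1,\dots,\theta_n]$ and $\mathbf P_\theta=I_d-\theta\theta^\top$. Throughout, $d\ge4$ and $n\ge2$. An *input* is a deterministic $X^0$ whose columns are nonzero and whose first two columns are linearly independent. The last condition matters only for lower bounds.

### 2.1 Attention and feed-forward branches

An attention branch with $H$ heads and inverse temperature $\beta\ge0$ is

$$
\mathrm{Att}_j(\Theta)=\sum_{i=1}^H W_iV_i\sum_{k=1}^n w^i_{jk}\theta_k,\qquad
w^i_{jk}\propto \mathsf m_{j-k}\,e^{\beta\langle Q_i\theta_j,\ \mathsf R_{j-k}K_i\theta_k\rangle},\qquad \sum_kw^i_{jk}=1 .
$$

In an *encoder*, $\mathsf m_l=1$ and $\mathsf R_l=I$ for all $l$. In a *decoder*, the $\mathsf R_l$ are arbitrary fixed matrices. The weights $\mathsf m_l\ge0$ then vanish for $l<0$, and $\mathsf m_0,\mathsf m_1>0$. This covers causal attention with rotary embeddings, relative position biases or a sliding window.

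A feed-forward branch acts on each token by

$$
\mathrm{FFN}(\theta)=W\phi(U\theta)\qquad\text{or, if gated,}\qquad \mathrm{FFN}(\theta)=W\big(\phi(U\theta)\odot U'\theta\big),
$$

where $\phi$ is ReLU, GELU or SiLU. Head and hidden dimensions are arbitrary and finite. All weight entries are independent centered Gaussians, drawn afresh in each layer. Their variances are positive and depend only on the type of matrix.

### 2.2 Normalization

Let $t$ count sublayers. The network is

$$
\boxed{\,X^{t+1}=X^t+\alpha_t\,F^t\big(\mathsf{Norm}(X^t)\big)\,}\tag{RA}
$$

with $F^t=\mathsf{Out}\circ\mathrm{Att}^t$ for even $t$ and $F^t=\mathsf{Out}\circ\mathrm{FFN}^t$ for odd $t$. For **Pre-LN**, $\mathsf{Out}(z)=z$. For **Peri-LN**, $\mathsf{Out}(z)=z/\sqrt{\|z\|^2+\varepsilon_0}$, with any stabilizer $\varepsilon_0>0$. **Mix-LN** runs finitely many Post-LN sublayers first. Their output is almost surely an input, by Lemma 1(i)–(ii), so our results apply with $t$ counted from the switch.

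The residual multipliers $\alpha_t>0$ are deterministic and shared within a block, so $\alpha_{2k}=\alpha_{2k+1}$. We assume that the schedule is *admissible*:

$$
v_t:=1+\sum_{s<t}\alpha_s^2\to\infty,\qquad \alpha_t^2\le Cv_t^{1-\kappa}\quad\text{for some }\kappa\in(0,1].
$$

The standard network has $\alpha_t=1$ and $v_t=t+1$. Every schedule $\alpha_{2k}=(k+1)^a$ with $a\ge-1/2$ is admissible, including square-root scaling.

### 2.3 Two exponents

Let $f^{\rm a}(\theta)$ and $f^{\rm f}(\theta)$ be the values of $F^0$ and $F^1$ on a single token $\theta$. For a unit vector $u\perp\theta$, put

$$
\sigma^2=\mathbb E\|f^{\rm a}(\theta)\|^2+\mathbb E\|f^{\rm f}(\theta)\|^2,\qquad
\chi_{\rm a}=\frac{\mathbb E\|Df^{\rm a}(\theta)u\|^2}{\sigma^2},\qquad
\chi_{\rm f}=\frac{\mathbb E\|Df^{\rm f}(\theta)u\|^2}{\sigma^2}.
$$

These positive numbers do not depend on $\theta$ or $u$. Let $p=0$ for an encoder. For a decoder, let $p=\mathbb E(w^1_{22})^2<1$, evaluated at $\theta_1=\theta_2$. Without positional terms, $p=1/4$. Set

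$$
\chi=\chi_{\rm f}+p\chi_{\rm a},\qquad \chi_*=\chi_{\rm f}+\chi_{\rm a}.
$$

Let $S$ be the squared sine of the angle between two independent uniform points of $\mathbb S^{d-1}$, and define

$$
\boxed{\;\Lambda(x)=\frac1{2\,\mathbb E\big[(1+xS)^{-1}\big]}-1,\qquad \lambda=\Lambda(\chi),\qquad\lambda_*=\Lambda(\chi_*).\;}
$$

The function $2\Lambda(x)+2=\min\{\mathbb E[(1+xS)Z^2]:\mathbb EZ=1\}$ is concave. Its slope decreases from $\mathbb ES=\frac{d-1}d$ to $1/\mathbb E[1/S]=\frac{d-3}{d-2}$. Hence $-\frac12<\lambda<\lambda_*$, and $\Lambda$ has a unique zero $\chi_c$, which satisfies

$$
\frac d{d-1}\le\chi_c\le\frac{d-2}{d-3}.\tag{1}
$$

For example, $\chi_c=(7-\sqrt{17})/2$ when $d=4$. Neither exponent depends on $n$, the input or the schedule.

## 3 Asymptotic clustering

Following Karagodin et al. (2025), we measure collapse by

$$
\mathrm{Var}(t)=\frac1n\sum_{j=1}^n\|\theta_j(t)-\bar\theta(t)\|^2,\qquad\bar\theta=\frac1n\sum_{j=1}^n\theta_j .
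$$

**Theorem 3.1.** *Consider (RA) for an encoder or a decoder, started from any input.*

*(i) If $\lambda<0$, then $\mathrm{Var}(t)=v_t^{2\lambda+o(1)}$ almost surely.*

*(ii) If $\lambda\ge0$, then $\mathbb P(\mathrm{Var}(t)\to0)=0$.*

*(iii) If $\lambda>0$, then moreover $\lim_{\varepsilon\to0}\limsup_{t\to\infty}\mathbb P(\mathrm{Var}(t)\le\varepsilon)=0$.*

Since $2\lambda>-1$, the standard network always collapses more slowly than $1/t$, against $t^{-2}$ for tied identity weights. It may also fail to collapse.

**Corollary 1.** *Consider Pre-LN, and let $\varsigma=\mathbb E\|f^{\rm f}\|^2/\sigma^2$. With a plain ReLU branch, tokens collapse almost surely for all weight variances. With a gated ReLU branch, they collapse if and only if $2\varsigma+p(1-\varsigma)<\chi_c$.*

Indeed, $f^{\rm a}$ is linear, so $\chi_{\rm a}=1-\varsigma$. Independence of $U\theta$, $Uu$, $U'\theta$ and $U'u$ gives $\chi_{\rm f}=\varsigma$ in the plain case and $\chi_{\rm f}=2\varsigma$ in the gated case.

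The threshold also shows that normalization does more than regulate speed. For the Post-LN diffusion of Scardala et al. (2026), the local threshold is $\chi=\frac{d-1}{d-3}$ in our notation. By (1), the Pre-LN threshold is strictly smaller at every width. Under Pre-LN, the radial part of a difference between two tokens is kept, and it becomes tangential again when the tokens turn.

For encoders, the onset of collapse is also uniform.

**Theorem 3.2.** *Consider an encoder with $\lambda<0$. For all $\varepsilon,r_0>0$ there is $t_0$ such that, for every $n$ and every input with magnitudes at most $r_0$,*

$$
\mathbb P\Big(\sup_{t\ge t_0}\mathrm{Var}(t)>\varepsilon\Big)\le\varepsilon .
$$

## 4 Token velocities and gradients

We now ask how much deep layers contribute. We measure the motion of token $j$ by its *effective depth*

$$
D_j(t)=\sum_{s<t}\|\theta_j(s+1)-\theta_j(s)\|^2 .
$$

If every layer turned the token by a fixed angle, $D_j(t)$ would be of order $t$.

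### 4.1 Radial growth and effective depth

**Theorem 4.1.** *For (RA), whatever the sign of $\lambda$, every token satisfies almost surely*

$$
r_j(t)=v_t^{1/2+o(1)},\qquad D_j(t)\sim\frac{d-1}{d-2}\log v_t .
$$

*If $x_j^0\ne x_k^0$, then $\mathbb P\big(\inf_t\|x^t_j-x^t_k\|\le\varepsilon\|x^0_j-x^0_k\|\big)\le\varepsilon^{d-2}$.*

The effective depth of the standard network is thus logarithmic, with the same constant for Pre-LN and Peri-LN. The last bound shows that distinct tokens never merge in the residual stream. Directions collapse only because a common component outgrows the differences.

### 4.2 Gradients

Let $\Gamma(s,t)=\|\partial\Theta^t/\partial X^s\|_{\rm op}$. The derivative exists almost surely.

**Theorem 4.2.** *Consider a decoder.*

*(i) Almost surely $\|\partial\theta_1(t)/\partial x_1^0\|_{\rm op}=v_t^{\lambda_*+o(1)}$. In particular, $\Gamma(0,t)\ge v_t^{\lambda_*-o(1)}$.*

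*(ii) If $\lambda<0$, then*

$$
\Gamma(s,t)=v_s^{-1/2}\,(v_t/v_s)^{\lambda_*}\,v_t^{o(1)},
$$

*where $o(1)\to0$ in probability as $t\to\infty$, uniformly over deterministic $s\le t$.*

Since $\lambda_*>-1/2$, part (ii) is a quantitative curse of depth. In the standard network, sensitivity to layer $s$ falls off like $s^{-1/2-\lambda_*}$, up to factors $t^{o(1)}$.

A faster-growing schedule increases the effective depth. Theorems 3.1, 4.1 and 4.2, together with $\lambda<\lambda_*$, give the price.

**Corollary 2.** *For every decoder there is $c>0$ such that one of the following holds almost surely, for every input and every admissible schedule:*

$$
\mathrm{Var}(t)=e^{-(c+o(1))D_1(t)}\quad(\text{if }\lambda<0),\qquad\qquad
\Gamma(0,t)\ge e^{(c-o(1))D_1(t)}\quad(\text{if }\lambda\ge0).
$$

Here $c=\frac{d-2}{d-1}\,2|\lambda|$ in the first case and $c=\frac{d-2}{d-1}\,\lambda_*$ in the second.

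## 5 Limitations

**Theoretical limitations.** The exponents are asymptotic, and our argument gives no useful bound on the depth at which they set in. Uniformity in $n$ is proved only for encoders, and the gradient laws only for decoders. When $\lambda\ge0$, we bound the full Jacobian only from below. Global collapse uses the feed-forward branch, so attention-only networks are not covered.

**Practical limitations.** The results describe Gaussian initialization, not trained networks. They do not cover Post-LN, nGPT, or residual multipliers that depend on the total depth.

## A Isotropic walks and proof of Theorem 4.1

We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on sublayers $0,\dots,t-1$. Constants $c,C>0$ may change from line to line. A constant or a limit is *uniform* if it does not depend on $n$ or on the input.

Each branch reads and writes through Gaussian matrices, and $\mathsf{Out}$ commutes with orthogonal maps. Hence, as random maps,

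$$
OF(O'\,\cdot)\overset{\rm law}=F\qquad\text{for all }O,O'\in O(d).\tag{2}
$$

Attention averages lie in the unit ball, so $\mathbb E\|F_j(\Theta)\|^3\le C$ uniformly. For a feed-forward branch, $\mathbb E\|F_j(\Theta)\|^2$ is a positive constant.

An adapted process in $\mathbb R^m$ is an *isotropic walk* if the conditional law of each increment is $O(m)$-invariant. By (2), every fixed linear combination of tokens is one.

**Lemma 1.** *Let $z$ be an isotropic walk in $\mathbb R^m$, $m\ge3$. Let $s$ be a finite stopping time and $\varepsilon\in(0,1)$.*

*(i) If $z_s\neq0$, then $\mathbb P_s(\inf_{u\ge s}\|z_u\|\le\varepsilon\|z_s\|)\le\varepsilon^{m-2}$.*

*(ii) Suppose that $m\ge4$ and that all linear combinations of $z$ and $z'$ are isotropic walks. If the area $A_u=\|z_u\wedge z'_u\|$ is positive at $s$, then $\mathbb P_s(\inf_{u\ge s}A_u\le\varepsilon A_s)\le\varepsilon$.*

*(iii) Suppose that the increments of $z$ have conditional third moments at most $C\alpha_u^3$ and, for odd $u$, conditional second moments at least $c\alpha_u^2$. Let $t>s$ be known at time $s$, and put $V=v_t-v_s$ and $\bar\alpha=\max_{s\le u<t}\alpha_u$. Then*

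$$
\mathbb P_s\Big(\inf_{u\ge t}\|z_u\|\le\varepsilon\sqrt V\Big)\le C\big(\varepsilon^{2/3}+\bar\alpha^2/V\big).
$$

*Proof.* A nonnegative superharmonic function of an isotropic walk is a supermartingale. The maximal inequality for $\|z\|^{2-m}$ gives (i). For (ii), the function $\|z\|^{-2}$ is superharmonic when $m\ge4$, and

$$
\frac1{\|z\wedge z'\|}=\frac1{2\pi}\int_0^{2\pi}\frac{da}{\|z\cos a+z'\sin a\|^2}.
$$

Thus $1/A_u$ is a supermartingale.

For (iii), we may assume $V\ge2\bar\alpha^2$, so that the odd steps contribute at least $V/4$ to $V$. Put $\ell=\max(\varepsilon^{1/3}\sqrt V,C_0\bar\alpha)$ and $g(z)=(\ell^2+\|z\|^2)^{-1/2}$. This function is superharmonic, satisfies $\Delta g\le-c\ell^{-3}$ on the ball of radius $\ell$, and has third derivatives $O(\ell^{-4})$.

If $C_0$ is large, an odd step from inside the ball therefore lowers $g$ by at least $c\alpha_u^2\ell^{-3}$ in expectation. Since $0\le g\le1/\ell$, the walk stays in the ball throughout $[s,t)$ with probability at most $C\ell^2/V$. Once it is outside, (i) bounds the probability of later reaching radius $\varepsilon\sqrt V\le\varepsilon^{2/3}\ell$ by $\varepsilon^{2/3}$. ∎

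We also use a standard inequality. Let $M$ be a martingale with bounded increments and conditional variances at most $C(a_{u+1}-a_u)$, where $a$ is predictable and nondecreasing. For $b>0$ and small $c>0$, the processes $\exp(\pm cM_t-cba_t)$ are supermartingales. Hence

$$
\mathbb P_s\big(\exists t\ge s:\ |M_t-M_s|\ge L+b(a_t-a_s)\big)\le2e^{-cL}.\tag{3}
$$

In particular, $M$ is almost surely bounded on $\{a_\infty<\infty\}$, and $M_t=o(a_t)$ on $\{a_\infty=\infty\}$.

**Proof of Theorem 4.1.** The last assertion is Lemma 1(i). Lemma 1(iii) and Doob's inequality give, uniformly,

$$
\mathbb P\Big(\inf_{u\ge t}r_j(u)\le\varepsilon\sqrt{v_t}\Big)\le C(\varepsilon^{2/3}+v_t^{-\kappa}),\qquad
\mathbb P\Big(\max_{u\le t}r_j(u)\ge r_j(0)+L\sqrt{v_t}\Big)\le\frac C{L^2}.\tag{4}
$$

Let $t_m=\min\{t:v_t\ge2^m\}$, so that $v_{t_m}\le C2^m$. Apply (4) at $t_m$ with $\varepsilon=1/L=2^{-\eta m}$, for arbitrary $\eta>0$. The Borel–Cantelli lemma gives $r_j(t)=v_t^{1/2+o(1)}$.

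Put $h_u=\alpha_u/r_j(u)$. The same bounds show that $r_j(u)\ge v_u^{1/2-\kappa/12}$ for all $u\ge s$, with probability tending to one uniformly as $s\to\infty$. On that event $h_u^3\le C\alpha_u^2v_u^{-1-\kappa/4}$, which is summable.

Now let $q_u\ge0$ be any variables known at time $u+1$ with $\mathbb E_uq_u^3\le Ch_u^3$. Stopping just before $\sum_{u\ge s}h_u^3$ exceeds $\eta$ gives

$$
\mathbb P\Big(\sum_{u\ge s}q_u^3>\varepsilon\Big)\le\mathbb P\Big(\sum_{u\ge s}h_u^3>\eta\Big)+\frac{C\eta}\varepsilon .
$$

Consequently

$$
\sum_{u\ge s}(h_u^3+q_u^3)\to0\qquad(s\to\infty)\tag{5}
$$

in probability, uniformly if the constant in the bound on $q_u$ is uniform. By monotonicity the limit also holds almost surely.

Take $q_u=h_u\|F_j^u(\Theta^u)\|$ and $a_t=\sum_{u<t}\mathbb E_uq_u^2$. Taylor's formula and isotropy give

$$
\mathbb E_u\Big[\mathbf 1_{q_u\le1/2}\log\frac{r_j(u+1)}{r_j(u)}\Big]=\frac{d-2}{2d}\,\mathbb E_uq_u^2+O(h_u^3),
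$$

$$
\mathbb E_u\|\theta_j(u+1)-\theta_j(u)\|^2=\frac{d-1}d\,\mathbb E_uq_u^2+O(h_u^3).
$$

Both variables on the left are bounded and have conditional variance $O(\mathbb E_uq_u^2)$. By (5), the errors are summable and $q_u\le1/2$ eventually. Since $r_j(t)\to\infty$, (3) forces $a_\infty=\infty$. It follows that $\log r_j(t)\sim\frac{d-2}{2d}a_t$ and $D_j(t)\sim\frac{d-1}da_t$, which proves the theorem. ∎

## B Linearized dynamics

From now on, the first token serves as reference. We write $y=x_1$, $\theta=\theta_1$, $h_t=\alpha_t/\|y_t\|$, and

$$
\delta_j=x_j-x_1,\qquad \delta=(\delta_2,\dots,\delta_n),\qquad \rho_j=\frac{\|\delta_j\|}{\|y\|},\qquad \rho^2=\frac1n\sum_j\rho_j^2 .
$$

Let $\omega$ and $\bar\omega$ be the maximum and the mean of $\|\theta_j-\theta_1\|$ over $j$. Then

$$
\|\theta_j-\theta_1\|\le2\rho_j,\qquad \frac{\omega^2}{2n}\le\mathrm{Var}\le\min(\omega^2,2\bar\omega).
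$$

Time is measured by $\tau_t=\frac{\sigma^2}{2d}\sum_{u<t}h_u^2$. The preceding proof shows that $\tau_t\to\infty$ and $h_t\to0$ almost surely. This clock is the random counterpart of the logarithmic time of Karagodin et al. (2025).

### B.1 Linearizing a sublayer

Let $\Phi=F\circ\mathsf{Norm}$. At $[\theta,\dots,\theta]$, every column of $\Phi$ equals $f(\theta)$, where $f$ is $f^{\rm a}$ or $f^{\rm f}$. Denote the $d\times d$ blocks of $D\Phi$ at this point by $B_{jk}(\theta)$. For a feed-forward branch, $B_{jk}=\mathbf 1_{j=k}\,Df(\theta)\mathbf P_\theta$. For attention, the derivatives of the weights sum to zero in each row, so

$$
B_{jk}=D\mathsf{Out}\Big(\sum_iW_iV_i\theta\Big)\sum_iw^i_{jk}W_iV_i\mathbf P_\theta .\tag{6}
$$

A *linear model* $B$ consists of one block lower triangular matrix for each type of sublayer, formed from these blocks as in Lemma 2 below. The *gain* of a diagonal block $B'$ is $\sigma^{-2}\sum\mathbb E\|B'u\|^2$, where $u\perp\theta$ is a unit vector and the sum is over the two types.

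Let $z_t\ne0$ be an adapted process with conditionally centered increments, and let $e_t\in[0,3]$ be adapted. We say that $z$ *follows $B$ with error $e$* if

$$
\frac{\|y_{t+1}-y_t-\alpha_tf(\theta)\|}{\|y_t\|}+\frac{\|z_{t+1}-z_t-h_tB(\theta)z_t\|}{\|z_t\|}\tag{7}
$$

has conditional $L^3$ norm at most $Ch_te_t$.

**Lemma 2.** *There is a uniform $\nu\in(0,1/4]$ such that the following hold.*

*(a) The vector $\delta$ follows a linear model with error $\min(1,\rho)^\nu$. The gains are at most $\chi$. They all equal $\chi$ for an encoder or when $n=2$.*

*(b) In an encoder, each nonzero $\delta_j$ follows a single block of gain $\chi$, with error $(\min(1,\rho_j)+\bar\omega)^\nu$ and uniform constants.*

*(c) In a decoder, $(\partial x_1^t/\partial x_1^0)z_0$ follows a single block of gain $\chi_*$ with error zero.*

*(d) In a decoder, $(\partial X^t/\partial X^s)z_s$ follows a linear model with gains at most $\chi_*$ and error $\min(1,\rho)^\nu$, at the times when $\max_j\rho_j\le1/2$.*

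*Proof.* Each column of these processes is an isotropic walk. By Lemma 1(i), none of the processes vanishes if it starts away from zero.

For smooth $\phi$, the map $F$ and its first two derivatives are bounded on $\{\max_j\|\theta_j\|\le1\}$ by a polynomial in the norms of the weights. For ReLU, $F$ still has such a Lipschitz constant. The difference $DF(\Theta)-DF(\Theta')$ then obeys the smooth bound unless a preactivation changes sign. For unit columns, that event has probability $O(\|\Theta-\Theta'\|)$. By Hölder's inequality, for $X,X'$ with magnitudes in $[1/2,2]$,

$$
\|D\Phi(X)\|_{L^3}\le C,\qquad\|D\Phi(X)-D\Phi(X')\|_{L^3}\le C\|X-X'\|^{1/4}.\tag{8}
$$

Since $\Phi$ is invariant under scaling, this gives the error bound in (d), with $B=(B_{jk})$. Part (c) holds because the first token of a decoder evolves on its own.

For (a), take $B=(B_{jk}-B_{1k})_{j,k\ge2}$. If $\max_j\rho_j\le1/2$, integrate (8) along the segment from $[\theta,\dots,\theta]$ to $X/\|y\|$. Otherwise $e\ge c$, and it suffices to note that $\|F_j-F_1\|_{L^3}\le C\omega\le C\|\delta\|/\|y\|$.

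We next compute the gains. In an encoder, (6) does not depend on $j$, so attention contributes nothing in (a). Every gain is then $\chi_{\rm f}=\chi$.

In a decoder, $B_{jk}=0$ for $k>j$. The vectors $V_iu$ are centered, independent of one another, and independent of all other factors in (6). The gain of $B_{jj}$ is therefore $\chi_{\rm f}+\chi_{\rm a}\mathbb E(w^1_{jj})^2$. Here

$$
w^1_{jj}=\frac{\mathsf m_0e^{s_0}}{\sum_{0\le l<j}\mathsf m_le^{s_l}},\qquad s_l=\beta\langle Q_1\theta,\mathsf R_lK_1\theta\rangle,
$$

which is nonincreasing in $j$. The gain is $\chi_*$ for $j=1$, it is $\chi$ for $j=2$, and it is at most $\chi$ afterwards.

For (b), the feed-forward estimate is that of (a) with two tokens. For an attention head, let $a(x)=\sum_kw_k(x)\theta_k$ be the average seen by a query $x$ in the unit ball, and put $Y=\beta\|Q\|\|K\|$. Then $w_k(x)\le e^{2Y}/n$ and $Da(x)=\beta\,\mathrm{Cov}_{w(x)}(\theta_k)K^\top Q$. Hence

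$$
\|a(\theta_1)-\theta_1\|\le\min(2,e^{2Y}\bar\omega),\qquad \|a(\theta_j)-a(\theta_1)\|\le Y\min(1,2e^{2Y}\bar\omega)\,\|\theta_j-\theta_1\|.
$$

Use $\min(1,x)\le x^\nu$. Since $Y$ has exponential tails, $e^{2\nu Y}\in L^6$ for small $\nu$. As $\mathsf{Out}$ is Lipschitz, we obtain $\|F_1-f(\theta)\|_{L^3}\le C\bar\omega^\nu$ and $\|F_j-F_1\|_{L^3}\le C\bar\omega^\nu\rho_j$, uniformly. ∎

### B.2 A discrete Itô formula

Call a smooth function $G$ on $\{y\neq0,z\ne0\}$ *regular* if $\|y\|^a\|z\|^b\|\partial_y^a\partial_z^bG\|$ is bounded for $1\le a+b\le3$. For sublayers of type $i=0,1$, define

$$
\mathcal L_iG(y,z)=\frac d{\sigma^2}\,\mathbb E\,\nabla^2G(y,z)[w,w],\qquad w=\big(\|y\|f(\theta),\,B(\theta)z\big),
$$

and put $\mathcal L=(\mathcal L_0+\mathcal L_1)/2$. By (2), the covariance of $(f(\theta),B(\theta))$ is equivariant under $O(d)$, and hence smooth in $\theta$.

For a single block, $f$ and $Bz$ have scalar covariance matrices. They are uncorrelated, as one sees by taking $O'$ in (2) to fix $\theta$ and reverse $\mathbf P_\theta z$. A single block of gain $x$ therefore has

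$$
\mathcal L=\tfrac12\big(\|y\|^2\Delta_y+x\|\mathbf P_\theta z\|^2\Delta_z\big).\tag{9}
$$

**Lemma 3.** *Let $z$ follow $B$ with error $e$, and let $G$ be regular. Then $G_t=G(y_t,z_t)$ satisfies*

$$
G_t-G_s=\sum_{u=s}^{t-1}\big(\mathcal LG(y_u,z_u)+O(e_u)\big)(\tau_{u+1}-\tau_u)+M_t-M_s+R_t-R_s .\tag{10}
$$

*Here $M$ is a martingale with bounded increments that satisfies (3) with $a=\tau$, and $R$ converges almost surely. The event $\Omega_s$ that $R$ oscillates by at most $1$ on $[s,\infty)$ has probability tending to one. All bounds depend only on the architecture, the schedule, $G$, $B$ and the constant in (7).*

*Proof.* Let $w_u$ be the increment of $(y,z)$, and put

$$
q_u=\frac{\|y_{u+1}-y_u\|}{\|y_u\|}+\frac{\|z_{u+1}-z_u\|}{\|z_u\|}.
$$

By (7), $\mathbb E_uq_u^3\le Ch_u^3$. Let $I_u=(G_{u+1}-G_u)\mathbf 1_{q_u\le1/2}$ and $M_{u+1}-M_u=I_u-\mathbb E_uI_u$. Since $|I_u|\le C\min(1,q_u)$, the martingale has the stated properties.

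Taylor's formula gives

$$
I_u=\nabla G[w_u]+\tfrac12\nabla^2G[w_u,w_u]+O(q_u^3).
$$

This also holds when $q_u>1/2$, because every term is then $O(q_u^3)$. The first term is centered. Replacing $w_u$ by its linear approximation from (7), we get

$$
\mathbb E_uI_u=\big(\mathcal LG+(-1)^ug+O(e_u)\big)(\tau_{u+1}-\tau_u)+O(h_u^3),\qquad g=\tfrac12(\mathcal L_0-\mathcal L_1)G .
$$

Let $R$ collect the terms $O(h_u^3)$, the increments of $G$ with $q_u>1/2$, and the alternating terms.

The quantities $g$, $\|y\|\nabla_yg$ and $\|z\|\nabla_zg$ are bounded. For even $u$ we have $\alpha_{u+1}=\alpha_u$. If also $q_u\le1/2$, the alternating terms at $u$ and $u+1$ therefore add up to $O(h_u^2q_u)=O(h_u^3+q_u^3)$. An unpaired term at either end is $O(h_u^2)$.

Thus, if the sum in (5) is at most $\varepsilon^3\le1/8$, then $R$ oscillates by $O(\varepsilon^2)$ on $[s,\infty)$. The claims about $R$ follow from (5). ∎

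### B.3 Computing the exponent

Put $\gamma(x)=(d-2)(\Lambda(x)+\frac12)$, and note that $\mathcal L\log\|y\|=\frac{d-2}2$. A *corrected logarithm* is a smooth function $G$ such that $G-\log\|z\|$ depends only on the directions of $y$ and $z$. Such a function is regular and differs from $\log\|z\|$ by a bounded amount.

**Lemma 4.** *(i) For a single block of gain $x$, there is a corrected logarithm $G^x$ with $\mathcal LG^x=\gamma(x)$.*

*(ii) For a linear model with gains in $[x_-,x_+]$ and any $\varepsilon>0$, there is a corrected logarithm $G$ with $\gamma(x_-)-\varepsilon\le\mathcal LG\le\gamma(x_+)+\varepsilon$.*

*Proof.* (i) Let $S$ now denote the squared sine of the angle between $y$ and $z$. Try $G^x=\log\|z\|+\psi$, with $\psi$ a function of that angle. The spherical Laplacians of $\psi$ in its two arguments coincide. By (9),

$$
2\mathcal LG^x=(d-2)xS+(1+xS)\Delta_{\mathbb S}\psi .
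$$

The equation $\mathcal LG^x=\gamma(x)$ becomes

$$
\Delta_{\mathbb S}\psi=(d-2)\Big(\frac{2\Lambda(x)+2}{1+xS}-1\Big).
$$

By the definition of $\Lambda$, the right side has mean zero on the sphere. There is therefore a unique smooth solution of mean zero. By uniqueness it depends only on the angle.

(ii) We induct on the number of blocks. Write $z=(z',z'')$, where $z''$ is the last block and has gain $x$. By triangularity, $z'$ has a linear model of its own. Let $G'(y,z')$ be given by the induction hypothesis with $\varepsilon/2$, and let $G''=G^x(y,z'')$.

Choose a smooth convex $\Psi$ with $\Psi(a)=0$ for $a\le-L$, $\Psi(a)=a$ for $a\ge L$, and $\Psi''\le C/L$. Set

$$
G=G'+\Psi(G''-G'-2L).
$$

This equals $G'$ near $z''=0$ and $G''-2L$ near $z'=0$, so it extends to a corrected logarithm.

Wherever $\Psi'\ne0$, we have $\|z'\|\le Ce^{-L}\|z''\|$. There the off-diagonal blocks change $\mathcal LG''=\gamma(x)$ by only $O(e^{-L})$, and $\mathbb E(\nabla(G''-G')[w])^2$ is bounded. By the chain rule,

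$$
\mathcal LG=(1-\Psi')\mathcal LG'+\Psi'\gamma(x)+O(1/L).
$$

Since $0\le\Psi'\le1$, it suffices to take $L$ large. ∎

**Lemma 5.** *Let $z$ follow a single block of gain $x$, with $e_t\to0$ almost surely. Assume that $y_0\wedge z_0\ne0$ and that all linear combinations of $y$ and $z$ are isotropic walks. Then, almost surely,*

$$
\tau_t\sim\frac{\log v_t}{d-2},\qquad\|z_t\|=v_t^{\Lambda(x)+1/2+o(1)},\qquad\|y_t\wedge z_t\|=v_t^{\Lambda(x)+1+o(1)}.
$$

*Proof.* In (10), the error terms, $M$ and $R$ all contribute $o(\tau_t)$. Applying it to $\log\|y\|$ and to $G^x$ gives the first two claims, by Theorem 4.1. The upper bound on $A_t=\|y_t\wedge z_t\|$ follows.

For the lower bound, (9) gives

$$
\mathcal LS=(1+xS)\big(d(1-S)-1\big),
$$

which is at least $1$ when $S\le1/2$. Fix $\varepsilon>0$. Since $S$ is bounded, (10) shows that for all large $t$ there is $s\le t$ with $\tau_s\ge(1-\varepsilon)\tau_t$ and $S_s>1/2$. Hence $\max_{s\le t}A_s\ge v_t^{\Lambda(x)+1-o(1)}$, which tends to infinity.

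By Lemma 1(ii), once $A$ exceeds $2^m$ it stays above $2^m/m^2$, except with probability $m^{-2}$. The Borel–Cantelli lemma transfers the bound from the running maximum to $A_t$. ∎

## C Proof of Theorem 3.1

We first show that the tokens come arbitrarily close together, relative to their magnitudes. When $\lambda<0$, a corrected logarithm then traps them. When $\lambda\ge0$, it prevents $\rho$ from tending to zero. A second lemma converts relative separation into angular separation.

### C.1 Two global estimates

**Lemma 6.** *For all $\varepsilon,r_0>0$ and $s_0$, there is $s_1$ such that*

$$
\mathbb P\Big(\min_{s_0\le t\le s_1}\rho(t)\le\varepsilon\Big)\ge1-\varepsilon
$$

*for every $n$ and every input with magnitudes at most $r_0$. In particular, $\liminf_t\rho(t)=0$ almost surely.*

*Proof.* Let $\bar f$ be the average of $f^{\rm f}$ over the sphere. We claim that $\mathbb P(\bar f\ne0)>0$. Each of our activations satisfies $\phi(a)-\phi(-a)=a$, and $\phi(a)+\phi(-a)>0$ for $a\neq0$. A plain hidden unit therefore has positive average, and a gated unit with rows $u,u'$ has average $\langle u,u'\rangle/(2d)$. This proves the claim for Pre-LN. For Peri-LN, take $W$ small and use $\mathsf{Out}(z)=z/\sqrt{\varepsilon_0}+O(\|z\|^3)$.

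Fix a unit vector $\mathbf e$ and let $\xi=\operatorname{sign}\langle\mathbf e,\bar f\rangle$. By (2), $\mathbb E\xi=0$, and $\mathbb E[\xi f^{\rm f}(\theta)]$ does not depend on $\theta$. Hence

$$
\mathbb E[\xi f^{\rm f}(\theta)]=\mathbb E[\xi\bar f]=a\mathbf e,\qquad a=\mathbb E|\langle\mathbf e,\bar f\rangle|>0 .
$$

Fix $L$ and $s$. For $t>s$, let $V$ be the sum of $\alpha_u^2$ over odd $u\in[s,t)$. If $t$ is large, then $L\max_{u<t}\alpha_u\le\sqrt V$ and $v_t-v_s\le3V$. Tilt $\mathbb P_s$ by the density

$$
Z=\prod_{u\in[s,t)\text{ odd}}\big(1+L\alpha_u\xi^u/\sqrt V\big),\qquad\mathbb E_sZ^2\le e^{L^2}.
$$

Under the tilted law the sublayers remain independent, each with density at most $2$. All tokens acquire the same drift:

$$
x_j^t=x_j^s+aL\sqrt V\,\mathbf e+N_j ,
$$

where $N_j$ is a sum of martingale differences with second moment at most $CV$, uniformly.

Suppose that $r_1(s)^2+\frac1n\sum_jr_j(s)^2\le V$. With tilted probability at least $1/2$, we have $\|N_1\|^2+\frac1n\sum_j\|N_j\|^2\le4CV$. For $L=L(\varepsilon)$ large, this forces $\rho(t)\le\varepsilon$. By the Cauchy–Schwarz inequality,

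$$
\mathbb P_s(\rho(t)\le\varepsilon)\ge c_0:=e^{-L^2}/4 .
$$

Choose $k$ with $(1-c_0)^k\le\varepsilon/2$, and repeat the argument on $k$ consecutive deterministic intervals starting at $s_0$. Since $\mathbb E\,r_j(s)^2\le r_0^2+Cv_s$, each interval can be taken so long that its size condition fails with probability at most $\varepsilon/(2k)$. ∎

**Lemma 7.** *For $\varepsilon,\eta\in(0,1)$ there are $c_1\in(0,1)$ and $s_0$ with the following property. Let $s\ge s_0$ be a stopping time, and let $s'$ be the first time with $v_{s'}-v_s\ge\|y_s\|^2$. On the event that $s<\infty$, $\rho(s)\ge\varepsilon$ and $\|y_s\|^2\ge v_s^{1-\kappa/2}$,*

$$
\mathbb P_s\Big(\max_{s\le u\le s'}\omega(u)\ge c_1\Big)\ge1-\eta .
$$

*Proof.* Put $\ell=\|y_s\|$, and choose $j$ with $\|\delta_j(s)\|\ge\varepsilon\ell$. For $u<s'$ we have $\alpha_u^2\le C(v_s+\ell^2)^{1-\kappa}$, which is $o(\ell^2)$ as $s_0\to\infty$. Let $T$ be the first time $u\ge s$ with $\omega(u)\ge c_1$.

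There is $L\ge1$, independent of $c_1$, such that the following hold together with probability at least $1-\eta$.

- The projection of $y_{s'}$ on $\delta_j(s)^\perp$ has norm at least $\ell/L$. This is Lemma 1(iii) in dimension $d-1\ge3$.
- $\|y_{s'}\|\le L\ell$, by Chebyshev's inequality.
- $\|\delta_j(\min(s',T))-\delta_j(s)\|\le Lc_1\ell$. Indeed, before $T$ the increments of $\delta_j$ are centered and have second moment at most $Cc_1^2\alpha_u^2$.

Take $c_1=\varepsilon/(6L^3)$. If the three events hold and $T>s'$, then at time $s'$

$$
\omega\ge\frac{\|y\wedge\delta_j\|}{r_1r_j}\ge\frac{\|\delta_j(s)\|\ell/L-L^2c_1\ell^2}{L\ell\,\big(L\ell+2\|\delta_j(s)\|\big)}\ge c_1 .
$$

This contradicts $T>s'$. ∎

### C.2 Proof of the theorem

*Step 1. Collapse when $\lambda<0$.* Take the corrected logarithm of $\delta$ from Lemmas 2(a) and 4(ii), and subtract $\log\|y\|$. This gives a regular $G$ with

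$$
|G-\log\rho|\le C_1,\qquad \mathcal LG\le-3b<0 .
$$

Choose $\rho_0$ so that the term $O(e_u)$ in (10) is at most $b$ in absolute value when $\rho\le\rho_0$.

Let $s$ be the first time after $s_0$ with $\rho(s)\le\rho_0e^{-L-1-2C_1}$. It is finite by Lemma 6. Suppose that $\Omega_{s_0}$ holds and the event in (3) does not. By induction on $t\ge s$, (10) gives

$$
G_t\le G_s+L+1-b(\tau_t-\tau_s)\qquad\text{and}\qquad\rho(t)\le\rho_0 .
$$

Hence $\rho(t)\to0$. Letting $L$ and $s_0$ tend to infinity shows that this happens almost surely.

*Step 2. The rate.* The difference $\delta_2$ follows a single block of gain $\chi$, with error tending to zero. For encoders this is Lemma 2(b). For decoders it is Lemma 2(a) applied to the first two tokens, which evolve on their own. Lemma 5 gives $\tau_t\sim\log v_t/(d-2)$ and

$$
\omega(t)\ge\frac{\|y_t\wedge\delta_2(t)\|}{r_1(t)r_2(t)}=v_t^{\lambda+o(1)}.
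$$

Conversely, (10) and Lemma 4(ii) with arbitrarily small $\varepsilon$ give $\|\delta(t)\|\le v_t^{\lambda+1/2+o(1)}$. Thus $\omega(t)\le v_t^{\lambda+o(1)}$, which proves (i).

*Step 3. No collapse when $\lambda\ge0$.* For a decoder, it suffices to prove (ii) and (iii) for the first two tokens, so we assume $n=2$. For both architectures, every nonzero $\delta_j$ then follows a single block of gain $\chi$ with error $O(\rho^\nu)$. In an encoder, a difference that starts at zero stays zero, and we ignore it.

Put $G^{(j)}=G^\chi(y,\delta_j)-\log\|y\|$. Then

$$
G^{(j)}=\log\rho_j+O(1),\qquad\mathcal LG^{(j)}=(d-2)\lambda\ge0,\qquad\langle y,\nabla_yG^{(j)}\rangle=-1 .
$$

Let $\Psi$ be smooth with bounded derivatives, and equal to $e^{\nu a/2}$ for $a\le0$. By (9), wherever $G^{(j)}\le0$,

$$
\mathcal L\Psi(G^{(j)})\ge\tfrac12\Psi''(G^{(j)})\,\|y\|^2\|\nabla_yG^{(j)}\|^2\ge c\rho_j^{\nu/2}.
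$$

Apply Lemma 3 to each term of $G^{(2)}+\sum_j\Psi(G^{(j)})$. For small $\rho$, the total drift coefficient is at least $c\rho^{\nu/2}-C\rho^\nu\ge0$.

If $\rho(t)\to0$, this sum tends to $-\infty$, and so its martingale part must tend to $-\infty$. But a martingale with bounded increments almost surely either converges to a finite limit or is unbounded in both directions (Durrett, 2019, Theorem 4.3.1). Therefore $\limsup_t\rho(t)>0$ almost surely.

On $\{\limsup\rho>\varepsilon\}$, the conditions of Lemma 7 hold at arbitrarily late times, by Theorem 4.1. Apply the lemma at the first such time after $s_0$, and let $s_0\to\infty$. This gives

$$
\mathbb P(\limsup\rho>\varepsilon,\ \omega\to0)\le\eta .
$$

Since $\varepsilon$ and $\eta$ are arbitrary, (ii) follows.

*Step 4. Recent separation when $\lambda>0$.* We keep the reduction of Step 3, so all gains of $\delta$ equal $\chi$. Take a corrected logarithm of $\delta$ and subtract $(1+\mu)\log\|y\|$. For small $\mu>0$, Lemma 4(ii) yields a regular $G$ with

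$$
G=\log\rho-\mu\log\|y\|+O(1),\qquad\mathcal LG\ge2b>0 .
$$

Choose $\rho_0<1$ as in Step 1. Almost surely $\rho>\rho_0$ infinitely often. Otherwise (10) would give $G_t\to+\infty$, although $\rho$ is bounded and $\|y_t\|\to\infty$.

Let $m=\lfloor\log_2v_t\rfloor$, and recall the times $t_m$ from Appendix A. We claim that

$$
\lim_{k_0\to\infty}\liminf_{t\to\infty}\mathbb P\big(\rho(u)>\rho_0\text{ for some }u\in[t_{m-k_0},t]\big)=1 .\tag{11}
$$

Let $E_k$ be the event that the last $u\le t$ with $\rho(u)>\rho_0$ lies in $[t_{m-k-1},t_{m-k})$. Put $s=t_{m-k}$ and $\ell=2^{(m-k)/2}$, and fix a small $\eta>0$. By (4), Lemma 1(i) and (3), the following hold outside an event of probability $C2^{-c\eta k}+C2^{-\kappa(m-k)}$.

- We have $2^{-\eta k}\ell\le\|y_u\|\le C2^{\eta k}\ell$ on $[t_{m-k-1},s]$, and $\|y_t\|\ge2^{k/2-\eta k}\ell$.
- After $\|\delta\|$ first exceeds $\rho_02^{-\eta k}\ell$, it stays above $\rho_02^{-2\eta k}\ell$.
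- We have $|M_t-M_s|\le\eta k+b(\tau_t-\tau_s)$.

On $E_k\cap\Omega_s$, the first two statements give $\rho(s)\ge c2^{-3\eta k}$. The third, with (10), gives $G_t\ge G_s-\eta k-1$. Therefore

$$
\rho(t)\ge ce^{-\eta k}\rho(s)\big(\|y_t\|/\|y_s\|\big)^\mu\ge c2^{\mu k/2-C\eta k}.
$$

If $\eta$ is small and $k$ is large, this exceeds $\rho_0$, which contradicts $E_k$. Summing over $k$, we get for large $k_0$

$$
\mathbb P\Big(\bigcup_{k=k_0}^{m-m_0}E_k\Big)\le C2^{-c\eta k_0}+C2^{-\kappa m_0}+\mathbb P(\Omega_{t_{m_0}}^c).
$$

For fixed $m_0$, the probability that $\rho\le\rho_0$ throughout $[t_{m_0-1},t]$ tends to zero as $t\to\infty$. Taking $m_0$ and $k_0$ large proves (11).

*Step 5. Separation at a given depth.* In this step, each assertion holds with probability as close to one as we wish, for suitable constants and all large $T$.

Let $t$ be the last time with $v_t\le v_T/L$. For large $L$, (4) gives $\max_{u\le t}\|y_u\|^2\le v_T/2$. By (11), there is a first $s\in[t_{m-k_0},t]$ with $\rho(s)>\rho_0$. By (4), all magnitudes on $[t_{m-k_0},T]$ are within constant factors of $\sqrt{v_T}$. Lemma 7 then applies at $s$, with $s'\le T$. So $\omega\ge c_1$ at some time in $[s,T]$.

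By (5), the angular steps tend to zero almost surely. Hence either $\omega(T)\ge c_1/2$, or there is a first time in $[s,T]$ at which some $j$ has $\|\theta_j-\theta_1\|\in[c_1/2,c_1]$. At that time $\|x_1\wedge x_j\|\ge cv_T$. By Lemma 1(ii), this area is still at least $c'v_T$ at time $T$. In both cases $\omega(T)\ge c''>0$, which proves (iii). ∎

## D Proof of Theorem 3.2

All constants in this proof are uniform. Use the functions $G^{(j)}$ of Step 3. They satisfy

$$
|G^{(j)}-\log\rho_j|\le C_1,\qquad\mathcal LG^{(j)}=(d-2)\lambda=:-3b<0 .
$$

By Lemma 2(b), we may take $\varepsilon$ so small that the term $O(e_u)$ in (10) is at most $b$ whenever $\rho_j\le\varepsilon$ and $\bar\omega\le4\varepsilon$.

Choose $L$ and $s_0$ so that $2e^{-cL}+\mathbb P(\Omega_{s_0}^c)\le\varepsilon^2$ for each $G^{(j)}$. Put $\varepsilon'=\varepsilon e^{-L-1-2C_1}$, and let $s$ be the first time $t\ge s_0$ with $\rho(t)\le\varepsilon\varepsilon'$. By Lemma 6, there is a uniform $t_0$ with $\mathbb P(s\le t_0)\ge1-\varepsilon$.

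Call an index $j$ with $\delta_j\ne0$ *bad* in either of two cases:

- $\rho_j(s)>\varepsilon'$;
- for $G^{(j)}$, the event $\Omega_{s_0}$ fails or the event in (3) occurs.

The first case concerns a fraction at most $\varepsilon^2$ of the indices, by Chebyshev's inequality. The second has probability at most $\varepsilon^2$ for each index. By Markov's inequality, with probability at least $1-2\varepsilon$ the fraction of bad indices is at most $\varepsilon$.

On this event, we show by induction on $t\ge s$ that every other index has $\rho_j(t)\le\varepsilon$. Suppose this holds on $[s,t)$. Then $\bar\omega\le2\varepsilon+2\varepsilon$ on that interval. So (10) gives $G^{(j)}_t\le G^{(j)}_s+L+1$ for each such index with $\delta_j\ne0$, and hence $\rho_j(t)\le\varepsilon$.

It follows that $\mathrm{Var}(t)\le2\bar\omega(t)\le8\varepsilon$ for all $t\ge t_0$, with probability at least $1-3\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

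## E Proof of Theorem 4.2

(i) Let $z_t=(\partial x_1^t/\partial x_1^0)z_0$, with $z_0$ not parallel to $y_0$. By Lemmas 2(c) and 5,

$$
\Big\|\frac{\partial\theta_1(t)}{\partial x_1^0}z_0\Big\|=\frac{\|y_t\wedge z_t\|}{\|y_t\|^2}=v_t^{\lambda_*+o(1)}.
$$

Applying this to a basis of such vectors proves (i).

(ii) Write $J(s,t)=\partial X^t/\partial X^s$, and fix $\varepsilon>0$. Start $z$ at time $s$ from a coordinate vector. Let it evolve by the true derivative when $\max_j\rho_j\le1/2$, and by the linear model of Lemma 2(d) otherwise. Then $z$ follows that model at all times. Lemma 4(ii) provides a corrected logarithm with $\mathcal LG\le\gamma(\chi_*)+\varepsilon$.

Since $\rho\to0$ almost surely, we can choose $s_0$ so that two things hold after $s_0$ with probability close to one. First, $z$ evolves by the true derivative. Second, the term $O(e_u)$ in (10) is at most $\varepsilon$. Apply (3) and (10) to each coordinate vector. For each $s\ge s_0$, with probability close to one uniformly in $s$,

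$$
\log\|J(s,t)\|_{\rm op}\le L+(\gamma(\chi_*)+3\varepsilon)(\tau_t-\tau_s)\qquad\text{for all }t\ge s .\tag{12}
$$

For $s<s_0$, factor the Jacobian through time $s_0$. This only enlarges $L$.

By Lemma 5, almost surely

$$
\tau_t-\tau_s=\frac{\log(v_t/v_s)}{d-2}+o(\log v_t),
$$

uniformly over $s\le t$. Since $\varepsilon$ is arbitrary, (12) gives

$$
\|J(s,t)\|_{\rm op}\le(v_t/v_s)^{\lambda_*+1/2}v_t^{o(1)},\qquad\|J(0,s)\|_{\rm op}\le v_s^{\lambda_*+1/2}v_t^{o(1)},
$$

in probability and uniformly over $s\le t$. Finally, the chain rule gives

$$
\frac{\Gamma(0,t)}{\|J(0,s)\|_{\rm op}}\le\Gamma(s,t)\le\frac{\|J(s,t)\|_{\rm op}}{\min_jr_j(t)}.
$$

Part (i) bounds the left side from below, and Theorem 4.1 bounds the right side from above. Both bounds equal $v_s^{-1/2}(v_t/v_s)^{\lambda_*}v_t^{o(1)}$. ∎
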